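# Variance-Aware Bid Formulas Nearly Match the Optimal Online Policy for a Soft Cost-per-Action Constraint under Periodic Billing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Advertising platforms bid with a formula that has one parameter per constraint, and they revise the parameters only when billing reports arrive. We bound what this design loses against the optimal online policy, which sees every outcome at once and may use any bidding rule. Our market has T independent, bounded impressions with known but otherwise arbitrary laws. A fixed number of budget and cost-per-action (CPA) constraints are enforced by a monotone Lipschitz penalty, and at most one of them counts an outcome that is still random after the click, such as a conversion. Parameters are frozen for periods of at most τ impressions, and reports are at most τ impressions late.

With realized conversions, the standard formula can lose order √T however its parameters are controlled. One extra parameter, a price on variance, brings the loss down to O(√τ + log T). A further price on the third moment brings it to O(√τ). This is optimal in the worst case and does not depend on T. When nothing is random after the click, the standard formula already attains O(√τ). No smoothness, non-degeneracy or stationarity is assumed.

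**KEYWORDS:** bid optimization, cost-per-action, open-loop feedback control, delayed feedback, invariance principle

## 1 INTRODUCTION

An automated bidder on an e-commerce platform enters up to millions of auctions a day for one campaign. It must maximize value while respecting a budget and limits on the average cost of clicks or conversions.

### 1.1 Overview

The study *Advertiser-first* [1] models this task as a Markov decision process (MDP) and then replaces the MDP policy with something deployable. Bids come from a formula whose parameters are the dual variables of a linear program. The parameters are corrected every few minutes from billing totals. The formula is shown to be optimal in hindsight, up to a few impressions, but its distance from the MDP optimum is not bounded. Three obstacles stand in the way.

- **(C1) Few parameters.** The MDP policy is a nonlinear function of each impression. The formula is a linear threshold that stays fixed for a whole period.
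- **(C2) Random actions.** The advertiser judges CPA on realized conversions, while the formula sees only their mean.
- **(C3) Stale feedback.** Consumption is reported late and only in aggregate.

Each obstacle causes an error in every period, so one expects a loss that grows polynomially with T. Comparison with hindsight cannot rule this out, because the optimal policy itself can have hindsight regret arbitrarily close to order √T [8].

### 1.2 Preview of Our Work and Contributions

We compare with the optimal online policy directly. The model in Section 2 has known independent laws, a Lipschitz penalty and at most one random post-click quantity. For a fixed number of constraints, Theorems 6.1 and 6.2 give the following worst-case losses.

| Formula prices | No post-click randomness | One random post-click quantity |
|---|---|---|
| means (standard formula) | Θ(√τ) | Θ(√T) |
| means and variance | Θ(√τ) | O(√τ + log T) |
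| means, variance and third moment | Θ(√τ) | Θ(√τ) |

Thus the standard formula is adequate for cost-per-click under click-based billing, but not for cost-per-conversion. With the enlarged formula, the whole day costs only as much as the fluctuation of one billing period. The proof has three parts.

- (a) **Exact imitation (Section 3).** For Poisson noise, a few frozen formulas reproduce exactly the smoothed consumption law of any rules fixed for a period. No error is left to accumulate, which settles (C1).
- (b) **An invariance principle (Section 4).** Changing a scalar noise while keeping its variance moves the optimal value of an additive control problem only logarithmically. If the third moment is kept too, the value moves by a constant. This settles (C2).
- (c) **A tracking mechanism (Section 5).** Any policy can be run from late, aggregated reports at a total cost of order the square root of the lag. This settles (C3).

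The bounds concern the best way of controlling the parameters. We do not claim them for the particular re-solving and tracking rules of [1]. Section 6 combines the three parts and proves the lower bounds, Section 7 reviews related works, and Section 8 concludes.

## 2 PROBLEM FORMULATION

### 2.1 Notations

Table 1 lists the main symbols. For vectors, ‖·‖ is the ℓ₁ norm and $u^-$ is the coordinatewise negative part. We write ≲ for inequality up to an absolute constant.

**Table 1: Notations**

| Notation | Description |
|---|---|
| $T,\ M,\ \tau$ | Number of impressions, number of periods, bound on period length |
| $k,\ d$ | Number of CPA constraints ($k\ge1$), and $d=k+1$ |
| $\xi_t,\ v_t$ | Context and value of impression $t$ |
| $a_t$ | Mean consumption, with coordinates $0,\dots,k$ |
| $\zeta_t,\ \mathbf e$ | Post-click noise, and the unit vector of coordinate $k$ |
| $\nu_t,\ \kappa_t$ | $\mathbb E[\zeta_t^2\mid\xi_t]$ and $\mathbb E[\zeta_t^3\mid\xi_t]$ |

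### 2.2 Problem of Interest

**Market.** The pairs $(\xi_t,\zeta_t)$ are independent, with known laws $P_t$. The context $\xi_t$ determines $v_t\in[0,1]$ and $a_t\in\mathbb R^d$, where $\|a_t\|\le1$. The noise satisfies $|\zeta_t|\le1$ and $\mathbb E[\zeta_t\mid\xi_t]=0$. With decisions $x_t\in\{0,1\}$, the objective is

$$J=\mathbb E\Big[\sum_t v_tx_t-\Phi(S)\Big],\qquad S=\sum_t x_t(a_t+\zeta_t\mathbf e).\tag{1}$$

The penalty Φ is coordinatewise nondecreasing and 1-Lipschitz. It need not be convex. An example is $(s_0-B)^++\sum_{j\ge1}s_j^+$, where $B$ is the budget. Other bounds and penalty rates reduce to these by a change of units. Corollary 6.3 treats a hard budget.

**Benchmark.** OPT is the supremum of $J$ over randomized policies that choose $x_t$ after seeing $\xi_t$ and all earlier pairs.

**Formulas.** For order $m=1,2,3$, let $\varphi_t$ be $a_t$, $(a_t,\nu_t)$ or $(a_t,\nu_t,\kappa_t)$, respectively. It has dimension $\bar d=d+m-1$ and norm at most 3. The formula with parameter $\lambda\in\Lambda=[0,1]^d\times[-8,8]^{m-1}$ is

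$$x_t^\lambda=\mathbf 1\{v_t+\iota_t>\lambda\cdot\varphi_t\},\tag{2}$$

where $\iota_t$ is an independent uniform tie-breaker on $[0,1/T]$. For the upper bounds we include $\iota_t$ in the context and add it to $v_t$. This changes every objective by at most 1 and gives ties probability zero.

**Billing.** The day is divided into $M$ periods of at most τ impressions. Each period's total consumption is reported on a fixed schedule. When a period starts, the earlier periods that are still unreported contain at most τ impressions altogether. $\mathrm{OPT}_m$ is the supremum of $J$ over randomized policies that use the order-$m$ formula and choose one λ per period from the reports received.

**Auction interpretation.** Consider second-price auctions billed per click. A clicked impression has price $w$, value $v$ and expected action counts $p_1,\dots,p_k$. Only the last count is random, with realization $\hat p_k$. For CPA targets $C_j$, put

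$$a=(w,\ w-C_1p_1,\dots,\ w-C_kp_k),\qquad \zeta=C_k(p_k-\hat p_k).$$

An unclicked impression contributes nothing. If $v,p_j,\nu,\kappa$ are known from the features, then (2) with $\lambda=(\alpha,\beta,\gamma_2,\gamma_3)$ is implemented by

$$\text{bid}=\frac{v+\iota+\sum_j\beta_jC_jp_j-\gamma_2\nu-\gamma_3\kappa}{\alpha+\sum_j\beta_j}.\tag{3}$$

A zero denominator means a bid of ±∞. With $\gamma_2=\gamma_3=0$, this is the formula of [1–3] written per click. It uses neither $w$ nor the click, although the benchmark may see both.

## 3 STRUCTURE OF BIDDING FUNCTIONS

### 3.1 Period-Level Decision Processes

A *profile* $x$ assigns to each impression $t$ of a period a rule $x_t(\xi_t)\in\{0,1\}$. Suppose the cumulative consumption is observed at the start of each period. Let OL be the optimal value when any profile may then be chosen, and FR the optimal value when only the formulas $x^\lambda$ may be chosen.

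Both values are given by a Bellman recursion $F_M=-\Phi$, $F_{n-1}=\sup_x\mathcal T_xF_n$. Here $\mathcal T_xF(s)$ is the expected value collected in period $n$ plus the expectation of $F$ at the next state. Every $F_n$ is nonincreasing and 1-Lipschitz.

We also use a *Poisson market*, with corresponding values OL° and FR°. It replaces $\zeta_t$ by $\Pi_+-\Pi_--\kappa$, where, given $\xi_t$, the variables $\Pi_\pm$ are independent Poisson with means $(\nu_t\pm\kappa)/2$. We take $\kappa=\kappa_t$ if $m=3$ and $\kappa=0$ otherwise. The means are nonnegative because $|\kappa_t|\le\nu_t$. The new noise has mean 0, variance $\nu_t$ and third moment κ. For $m=1$, this section assumes $\zeta\equiv0$.

### 3.2 A Smoothing Density

**Lemma 3.1.** *For every $\varepsilon>0$ there is a positive probability density ρ on $\mathbb R^d$ with $|\partial^\alpha\rho|\le\varepsilon^{|\alpha|}\rho$ for all multi-indices α, and with $\int\|z\|\rho(z)\,dz\lesssim d/\varepsilon$.*

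*Proof.* Let $g(x)=\sin x/x=\int_0^1\cos(x\theta)\,d\theta$. Integration by parts gives $|g^{(n)}(x)|\le\min(1,2/|x|)$ for all $n$. Put $f(x)=g(x-\pi/4)^4+g(x+\pi/4)^4$.

Since $\sin^4+\cos^4\ge1/2$, we have $f\ge\frac12(1+|x|)^{-4}$. Leibniz's rule gives $|f^{(n)}|\le512\cdot4^n(1+|x|)^{-4}$. Hence $|f^{(n)}|\le4096^nf$. Normalize $f(\varepsilon x/4096)$ and take the product of $d$ copies. ∎

Let $\mathcal B$ be the Banach space of smooth functions with finite norm

$$\|f\|_{\mathcal B}=\sup_{\alpha,z}\frac{|\partial^\alpha f(z)|}{\varepsilon^{|\alpha|}\rho(z)}.$$

Then $\|\rho\|_{\mathcal B}=1$, $\|f\|_{L^1}\le\|f\|_{\mathcal B}$, and each $\partial_j$ has operator norm at most ε. By Taylor's theorem, the shift $\mathsf S_yf=f(\cdot-y)$ equals $\exp(-y\cdot\nabla)f$. For $\varepsilon\le1$, the operators

$$D_2=\tfrac12(\mathsf S_{\mathbf e}+\mathsf S_{-\mathbf e})-I,\qquad D_3=\tfrac12(\mathsf S_{\mathbf e}-\mathsf S_{-\mathbf e})+\partial_k$$

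have norm at most ε². Let $\mathbf D$ consist of the first $\bar d$ entries of $(-\partial_0,\dots,-\partial_k,D_2,D_3)$, and put $\Theta(y)=\exp(y\cdot\mathbf D)$. The operators $\Theta(y)$ commute, preserve integrals, and satisfy

$$\|\Theta(y)-I\|\le e^{\varepsilon\|y\|}-1.\tag{4}$$

Expanding the exponential shows that $\Theta(\varphi_t)$ is convolution with the conditional law of impression $t$'s consumption in the Poisson market.

### 3.3 Exact Imitation by Frozen Formulas

Fix a period. For a profile $x$, possibly with values in $[0,1]$, put

$$Y(x)=\sum_t\varphi_tx_t(\xi_t),\qquad \mu(x)=\mathbb EY(x),\qquad r(x)=\mathbb E\sum_tv_tx_t(\xi_t).$$

Define

$$c(u)=\max_{\lambda\in\Lambda}(-\lambda\cdot u),\qquad H(\lambda)=\sum_t\mathbb E(v_t-\lambda\cdot\varphi_t)^+,\qquad U(y)=\min_{\lambda\in\Lambda}\,[H(\lambda)+\lambda\cdot y].$$

**Lemma 3.2.** *(a) $U(\mu(x)+u)\ge r(x)-c(u)$ for all $x$ and $u$. (b) For every $y$, some $\lambda\in\Lambda$ satisfies $U(y)=r(x^\lambda)-c(y-\mu(x^\lambda))$.*

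*Proof.* We have $H(\lambda)\ge r(x)-\lambda\cdot\mu(x)$, with equality at $x=x^\lambda$. This gives (a). Since ties have probability zero, $\nabla H(\lambda)=-\mu(x^\lambda)$. A minimizer λ therefore satisfies $\lambda\cdot u=-c(u)$ for $u=y-\mu(x^\lambda)$. This gives (b). ∎

The next lemma splits ρ into pieces and assigns a formula to each piece.

**Lemma 3.3.** *Let $\sigma=3\sqrt{\bar d\tau}$ and $\varepsilon=1/(12e^9\bar d\sigma)$. For every profile $x^*$ there are formulas $x^i$, vectors $u_i$ and functions $q_i\ge0$, indexed by $i=\pm1,\dots,\pm\bar d$, such that:*

1. *$\sum_iq_i=\rho$, $\int q_i=1/(2\bar d)$ and $\|q_i\|_{\mathcal B}\le1/\bar d$;*
2. *$\|u_i\|\le3\tau+\sigma$ and $\frac1{2\bar d}\sum_i[r(x^i)-c(u_i)]\ge r(x^*)$;*
3. *$\sum_i\mathbb E\,\Theta(Y(x^i)+u_i)\,q_i=\mathbb E\,\Theta(Y(x^*))\,\rho$.*

*Proof.* Write $\mu^*=\mu(x^*)$, $r^*=r(x^*)$ and $\eta=1/(6\bar d)=2e^9\varepsilon\sigma$.

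**Step 1: the formulas.** The set

$$\mathcal M=\{\delta:\ \|\delta\|\le\sigma,\ U(\mu^*+\delta)+U(\mu^*-\delta)\ge2r^*\}$$

is compact and symmetric, and it contains 0 by Lemma 3.2(a). Choose from $\mathcal M$ a basis of its span with maximal volume. Pad it with zeros to get $\delta_1,\dots,\delta_{\bar d}$. By Cramer's rule, there are linear functionals $\ell_j$ with $|\ell_j|\le1$ on $\mathcal M$ and $\delta=\sum_j\ell_j(\delta)\delta_j$ on its span.

Set $\delta_{-j}=-\delta_j$. Let $x^i$ be the formula that Lemma 3.2(b) gives for $y=\mu^*+\delta_i$, and let $u_i=\mu^*+\delta_i-\mu(x^i)$. Then

$$r(x^i)-c(u_i)+r(x^{-i})-c(u_{-i})\ge2r^*,\tag{5}$$

and property 2 follows.

**Step 2: concentration.** Put

$$X_*=Y(x^*)-\mu^*,\quad X_i=Y(x^i)+u_i-\mu^*,\quad R_i=\|X_*\|+\|X_i\|,\quad \Omega_i=e^{\varepsilon R_i}-1.$$

Then $\mathbb E(X_i-X_*)=\delta_i$, and $\mathbb ER_i\le3\sigma$ by Cauchy–Schwarz. Changing one context changes $R_i$ by at most 12, so $\mathbb E[R_i\mid\xi_t]\le7\sigma$.

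McDiarmid's bound says that a centered function of at most τ independent variables with differences at most 12 has moment generating function at most $e^{18\tau\theta^2}$ at θ. It gives $\mathbb E[e^{R_i/\sigma}\mid\xi_t]\le e^9$. Also $\Omega_i\le2\varepsilon\sigma e^{R_i/(2\sigma)}$ by convexity, and $R_i\le\sigma e^{R_i/(2\sigma)}$. Therefore

$$\mathbb E[\Omega_i\mid\xi_t]\le\eta\ \text{ for all }t,\qquad \mathbb E[\Omega_iR_i]\le\eta\sigma.\tag{6}$$

**Step 3: disagreements point in correctable directions.** We claim that for every random variable $Q$ with $|Q|\le\Omega_i$,

$$\delta:=\frac1{3\eta}\,\mathbb E[Q\,(X_i-X_*)]\in\mathcal M.\tag{7}$$

By (6), $\|\delta\|\le\sigma$, and both $\theta_t=\mathbb E[Q\mid\xi_t]/\eta$ and $\bar\theta=\mathbb EQ/\eta$ lie in $[-1,1]$. Define $[0,1]$-valued profiles and vectors

$$x_t^\pm=\tfrac13\big[(1\pm\theta_t)x^i_t+x^{-i}_t+(1\mp\theta_t)x^*_t\big],\qquad u^\pm=\tfrac13\big[(1\pm\bar\theta)u_i+u_{-i}\big].$$

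They satisfy $\mu(x^\pm)+u^\pm=\mu^*\pm\delta$. Lemma 3.2(a), sublinearity of $c$, and (5) give

$$U(\mu^*+\delta)+U(\mu^*-\delta)\ge\tfrac23\big[r(x^i)-c(u_i)+r(x^{-i})-c(u_{-i})+r^*\big]\ge2r^*.$$

This proves (7).

**Step 4: the pieces.** Let $A_i=\int_0^1\Theta(X_*+s(X_i-X_*))\,ds$. By (4), $\|A_i-I\|\le\Omega_i$. Moreover,

$$\Theta(X_i)-\Theta(X_*)=\big((X_i-X_*)\cdot\mathbf D\big)A_i.\tag{8}$$

Define the operators $E_{ij}=\mathbb E[\ell_j(X_i-X_*)(A_i-I)]$. For $\|q\|_{\mathcal B}\le1$ and any α and $z$, apply (7) to

$$Q=\frac{\partial^\alpha((A_i-I)q)(z)}{\varepsilon^{|\alpha|}\rho(z)}.$$

This shows that $\|E_{ij}\|\le3\eta=1/(2\bar d)$. The case $\alpha=0$ also gives the vector identity

$$\mathbb E[(X_i-X_*)A_iq]=\delta_iq+\sum_{j=1}^{\bar d}\delta_jE_{ij}q.\tag{9}$$

Write $q_{\pm j}=\rho/(2\bar d)\pm f_j$, and consider the equations $f_j=-\frac12\sum_iE_{ij}q_i$. Their right side maps the ball $\max_j\|f_j\|_{\mathcal B}\le1/(2\bar d)$ into itself and has Lipschitz constant at most 1/2. So they have a solution in that ball. For this solution $q_i\ge0$, and $\int f_j=0$ because $A_i$ preserves integrals. This is property 1.

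By (9), $\sum_i\mathbb E[(X_i-X_*)A_iq_i]=0$. By (8), it follows that $\sum_i\mathbb E\,\Theta(X_i)q_i=\mathbb E\,\Theta(X_*)\rho$. Applying $\Theta(\mu^*)$ gives property 3. ∎

**Theorem 3.4.** *For $m\in\{2,3\}$, and for $m=1$ when $\zeta\equiv0$, we have $\mathrm{OL}^\circ-\mathrm{FR}^\circ\lesssim d^{5/2}\sqrt\tau$.*

*Proof.* Let $F$ be nonincreasing and 1-Lipschitz, and write $\langle f,F\rangle=\int fF$. Apply Lemma 3.3 to a profile $x^*$. The operator $\Gamma_i=\mathbb E\,\Theta(Y(x^i))$ is convolution with a probability measure. We claim that

$$\langle\Theta(u_i)\Gamma_iq_i,F\rangle\le\langle\Gamma_iq_i,F\rangle+c(u_i)/(2\bar d).\tag{10}$$

Split $u_i=u'+u''$ into its first $d$ coordinates and the rest, so that $c(u_i)=\|(u')^-\|+8\|u''\|$. Shifting the nonnegative function $\Gamma_iq_i$ by $u'$ raises the pairing by at most $\|(u')^-\|/(2\bar d)$.

For the rest, use $\Theta(u'')-I=(u''\cdot\mathbf D)\int_0^1\Theta(su'')\,ds$. Since $F$ is 1-Lipschitz, $|\langle D_jg,F\rangle|\le2\|g\|_{L^1}$ for $j=2,3$. Also $\|\Theta(su'')q_i\|_{L^1}\le e^{\varepsilon^2\|u''\|}/\bar d\le2/\bar d$, and $\Theta(u')\Gamma_i$ does not increase $L^1$ norms. So $u''$ contributes at most $4\|u''\|/\bar d$. This proves (10).

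Lemma 3.3 and (10) now yield, in the Poisson market,

$$\Big\langle\rho,\sup_\lambda\mathcal T_{x^\lambda}F\Big\rangle\ge\sum_i\langle q_i,\mathcal T_{x^i}F\rangle\ge\langle\rho,\mathcal T_{x^*}F\rangle.$$

Apply this to all translates of the value functions $F_n$ of FR°. With $Z\sim\rho$, the functions $\bar F_n(s)=\mathbb EF_n(s+Z)$ satisfy $\bar F_{n-1}\ge\mathcal T_{x^*}\bar F_n$ for every profile $x^*$. Since $|\bar F_n-F_n|\le\mathbb E\|Z\|$, backward induction gives $\mathrm{OL}^\circ\le\mathrm{FR}^\circ+2\mathbb E\|Z\|$. Finally, $\mathbb E\|Z\|\lesssim d/\varepsilon\lesssim d^{5/2}\sqrt\tau$. ∎

## 4 FROM POISSON NOISE TO REALIZED ACTIONS

Replacing the noise causes a third-order Taylor error at each stage. Bounding these errors one at a time gives a power of $T$. Instead, we show that noise dissipates each frequency band of the value function, so each band can cause only a bounded total error.

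In this section ≲ may also depend on a constant $c_1$. Call a real random variable $N$ *regular* if

$$\mathbb EN=0,\qquad \nu:=\mathbb EN^2\le1,\qquad \mathbb E[N^2e^{|N|}]\le c_1\nu.$$

### 4.1 Dissipation in One Band

Fix an even Schwartz function χ on ℝ whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\chi_K(y)=\chi(y/K)/K$ and $\psi_K=\chi_K-\chi_{2K}$. The spectrum of $\psi_K$ lies in $1/(2K)\le|\theta|\le2/K$. For an absolute constant $L\ge1$ fixed below, define the Hilbert norms

$$\|f\|_{K,z}^2=\int f(z+Ky)^2\,(1+|y|/L)^{-6}\,dy.$$

They satisfy

$$\|f(\cdot+y)\|_{K,z}\le\Big(1+\frac{|y|}{LK}\Big)^3\|f\|_{K,z}.\tag{11}$$

**Lemma 4.1.** *Let $K\ge1$, let $h$ be 1-Lipschitz, and put $f=\psi_K*h$.*

*(a) $\|f\|_{K,z}\lesssim K$, and $|f^{(j)}(z+y)|\lesssim K^{-j}(1+|y|)^3\|f\|_{K,z}$ for $j=3,4$.*

*(b) Every $g$ of at most linear growth satisfies $\|\psi_K*g\|_{K,z}\lesssim\int|g(z+Ky)|(1+|y|)^{-3}dy$.*

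*(c) If $N$ is regular and $K$ exceeds a constant depending only on $c_1$, then*

$$\mathbb E\|f(\cdot+N)\|_{K,z}-\|\mathbb Ef(\cdot+N)\|_{K,z}\gtrsim\nu K^{-2}\|f\|_{K,z}.$$

*Proof.* (a) Since $\int\psi_K=0$, we have $|f|\lesssim K$. For the derivatives, write $f^{(j)}=\chi_{K/2}^{(j)}*f$ and use Cauchy–Schwarz and (11).

(b) Use Minkowski's inequality and $\|\psi_K(\cdot-z-Ky)\|_{K,z}\lesssim K^{-1}(1+|y|)^{-3}$.

(c) Write $f_y=f(\cdot+y)$ and drop the subscripts of the norm. Take a smooth even function ω that equals 1 on $\frac12\le|\theta|\le2$ and is supported in $\frac14\le|\theta|\le3$. The function $s\,\omega(\theta)/(e^{is\theta}-1)$ extends smoothly to all $s\in[-1,1]$ and $\theta\in\mathbb R$. Its inverse Fourier transforms in θ are therefore uniformly Schwartz.

Taking $s=y/K$ with $0<|y|\le K$, we get

$$f=\frac Ky\,g_y*(f_y-f),\qquad \int|g_y(u)|(1+|u|/K)^3du\lesssim1.$$

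By (11), $\|f_y-f\|\ge c_2(|y|/K)\|f\|$, where $c_2>0$ is absolute and independent of $L$. Also by (11), $\big|\|f_y\|-\|f\|\big|\le7|y|\,\|f\|/(LK)$. Fix $L=\max(1,14/c_2)$.

For an independent copy $\tilde N$ of $N$,

$$(\mathbb E\|f_N\|)^2-\|\mathbb Ef_N\|^2=\tfrac12\mathbb E\Big[\|f_N-f_{\tilde N}\|^2-\big(\|f_N\|-\|f_{\tilde N}\|\big)^2\Big].$$

The integrand is nonnegative. On the event $|N|,|\tilde N|\le K/2$, apply the two estimates above to $f_{\tilde N}$ and use $\|f_{\tilde N}\|\ge\|f\|/8$. They show that the integrand is $\gtrsim(N-\tilde N)^2K^{-2}\|f\|^2$ there.

We have $\mathbb E(N-\tilde N)^2=2\nu$. For large $K$, the complementary event contributes at most $4c_1\nu e^{-K/2}\le\nu$ to this expectation. So the left side is $\gtrsim\nu K^{-2}\|f\|^2$. Divide by $\mathbb E\|f_N\|+\|\mathbb Ef_N\|\lesssim\|f\|$. ∎

### 4.2 The Invariance Principle

Consider an $M$-stage control problem with arbitrary action sets, initial state 0 and a 1-Lipschitz terminal payoff. At each stage, the action and a fresh independent context determine a bounded reward $V$, a bounded vector $Y$, and the laws of two noises $N$ and $N'$. The state moves by $Y+N\mathbf e$ in the first model and by $Y+N'\mathbf e$ in the second.

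**Theorem 4.2.** *Let $b\in[0,1]$. Suppose that, for every action and context, $N$ and $N'$ are regular, have the same variance ν, and satisfy $|\mathbb EN^3-\mathbb EN'^3|\le b\nu$. Then the optimal values of the two models differ by $\lesssim1+b\log(2M)$.*

*Proof.* Let $W_n$ be the value functions of the first model. They are 1-Lipschitz. By symmetry, it suffices to bound $J'-W_0(0)$ for a policy of the second model whose value $J'$ is at least $W_0(0)$.

**Step 1: smoothing.** Let $Z'$ have an even Schwartz density with spectrum in $[-1,1]$. A normalized square of a suitable band-limited function is such a density. Put $G_n(s)=\mathbb EW_n(s+K_0Z'\mathbf e)$, where $K_0$ is a large constant chosen at the end. No implied constant depends on $K_0$ until then.

The functions $G_n$ are 1-Lipschitz and satisfy $|G_n-W_n|\lesssim K_0$. For every action,

$$G_{n-1}(s)\ge\mathbb E[V+G_n(s+Y+N\mathbf e)].\tag{12}$$

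Let $s_n$ and $\mathcal F_n$ be the states and history of the given policy. For $z\in\mathbb R$, put

$$g_n(z)=G_n(s_n+z\mathbf e),\qquad h_n(z)=G_n(s_{n-1}+Y_n+z\mathbf e),$$

so that $g_n=h_n(\cdot+N_n')$. Write $\mathbb E'$ for expectation over the stage's noise alone, and define

$$\delta_n(z)=\mathbb E[V_n+g_n(z)\mid\mathcal F_{n-1}]-g_{n-1}(z),\qquad R(z)=\sum_n\mathbb E\big|\mathbb E'h_n(z+N_n')-\mathbb E'h_n(z+N_n)\big|.$$

By (12), $\sum_n\mathbb E\,\delta_n(z)^+\le R(z)$. Telescoping gives $\sum_n\mathbb E\,\delta_n(z)\ge J'-W_0(0)-2|z|-O(K_0)$. Hence

$$J'-W_0(0)\le R(0)+O(K_0),\qquad \sum_n\mathbb E|\delta_n(z)|\le2R(z)+2|z|+O(K_0).\tag{13}$$

Put $\ell=K_0(1+b\log(2M))$ and $R^*=\sup_zR(z)/(\ell+|z|)$. This is finite because $R\le2M$.

**Step 2: one band.** For $K\in\{K_0,2K_0,4K_0,\dots\}$, let

$$X_K(z)=\sum_n\mathbb E\big[\nu_n\|\psi_K*h_n\|_{K,z}\big].$$

Apply Lemma 4.1(c) given the context, and then Jensen's inequality over the context. Since $\psi_K$ annihilates constants, we get

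$$K^{-2}\,\mathbb E\big[\nu_n\|\psi_K*h_n\|_{K,z}\big]\lesssim\mathbb E\|\psi_K*g_n\|_{K,z}-\mathbb E\|\psi_K*g_{n-1}\|_{K,z}+\mathbb E\|\psi_K*\delta_n\|_{K,z}.$$

Sum over $n$, and use Lemma 4.1(a), Lemma 4.1(b) and (13). This yields

$$X_K(z)\lesssim(R^*+1)\,K^2\,(K+\ell+|z|).\tag{14}$$

Lemma 4.1(a) also gives $X_K(z)\lesssim KM$.

**Step 3: all bands.** Since $h_n=\chi_{K_0}*h_n$, we can write $h_n=\sum_{K<K_1}\psi_K*h_n+\chi_{K_1}*h_n$ for any scale $K_1$ in our list. The third and fourth derivatives of the last term tend uniformly to zero as $K_1\to\infty$.

Expand each term to third order with a fourth-order remainder. The terms of order at most two cancel between $N_n$ and $N_n'$. Regularity and Lemma 4.1(a) then give

$$R(z)\lesssim\sum_K\big(bK^{-3}+K^{-4}\big)X_K(z).$$

The scales $K>M$ contribute $\lesssim1$. For the others, (14) gives

$$R(z)\lesssim1+(R^*+1)\sum_{K_0\le K\le M}\Big(\frac bK+\frac1{K^2}\Big)(K+\ell+|z|)\lesssim(R^*+1)\,\frac{\ell+|z|}{K_0}.$$

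Thus $R^*\lesssim(R^*+1)/K_0$. A large enough constant $K_0$ forces $R^*\le1$. Then $R(0)\le\ell$, and (13) finishes the proof. ∎

**Corollary 4.3.** *Both $|\mathrm{OL}-\mathrm{OL}^\circ|$ and $|\mathrm{FR}-\mathrm{FR}^\circ|$ are $\lesssim\sqrt\tau$ for $m=3$, and $\lesssim\sqrt\tau+\log(2T)$ for $m=2$, with absolute constants.*

*Proof.* Treat each period as a stage. Given its contexts and profile, the total noise $N$ has the same variance $\nu\le\tau$ in both markets. In both, $\log\mathbb Ee^{\theta N}\le\nu(e^{|\theta|}-1-|\theta|)$.

Since $u^2e^{|u|}\lesssim\cosh(2u)-1$, taking $\theta=\pm2/\sqrt\tau$ shows that $N/\sqrt\tau$ is regular with an absolute $c_1$. The third moments agree for $m=3$ and differ by at most ν for $m=2$. Divide states and payoffs by $\sqrt\tau$, and apply Theorem 4.2 with $b=0$ or $b=1/\sqrt\tau$. ∎

## 5 TRACKING MECHANISM FOR DELAYED BILLING

A policy can be viewed as choosing, from its random seed and the past, a *rule* $x_t(\cdot)$ that maps contexts to $\{0,1\}$. We run the policy on a simulated history, which is available without delay. A vector $Z$ links the simulation to reality. Simulated noise is withdrawn from $Z$, and real noise is deposited when it is reported.

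Suppose that at most $D$ impressions, including the current one, are unreported at any time. Take ρ from Lemma 3.1 with $\varepsilon=1/(8\sqrt D)$. For a rule $x_t$, let $\mu_t$ be its mean consumption under $P_t$. Let $n_t(\xi,\zeta)$ be its consumption minus $\mu_t$, and put $\mathsf N_t=\mathbb E_{P_t}\mathsf S_{n_t}$.

Since $n_t$ is centered and $\|n_t\|\le4$,

$$\|\mathsf N_t-I\|\le e^{4\varepsilon}-1-4\varepsilon\le\frac1{4D}.$$

So for every set $\mathcal I$ of at most $D$ impressions, $\rho_{\mathcal I}=\big(\prod_{t\in\mathcal I}\mathsf N_t^{-1}\big)\rho$ is well defined, and

$$\|\rho_{\mathcal I}-\rho\|_{\mathcal B}\le\Big(1-\frac1{4D}\Big)^{-D}-1\le\frac13.$$

Each $\mathsf N_t$ preserves integrals, so $\rho_{\mathcal I}$ is a positive probability density.

**Algorithm 1: Tracking a policy π from reports**

1. **Initialize.** Draw $Z\sim\rho$ and an independent seed for π. Set $\mathcal I=\emptyset$.
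2. **At auction $t$:**
   - Obtain $x_t$ by running π on the simulated history, and use it in the real auction.
   - Draw a simulated pair $(\tilde\xi_t,\tilde\zeta_t)$ with density $\rho_{\mathcal I\cup\{t\}}(Z-n_t(\cdot))/\rho_{\mathcal I}(Z)$ relative to $P_t$.
   - Subtract $n_t(\tilde\xi_t,\tilde\zeta_t)$ from $Z$, and add $t$ to $\mathcal I$.
3. **When the total of a set $\mathcal I'\subseteq\mathcal I$ is reported:** add that total minus $\sum_{t\in\mathcal I'}\mu_t$ to $Z$, and remove $\mathcal I'$ from $\mathcal I$.

**Theorem 5.1.** *Fix a reporting schedule with at most $D$ unreported impressions. For every policy π, the sequence of rules used by Algorithm 1 has the same law as under π. The two objectives differ by $\lesssim d\sqrt D$.*

*Proof.* The density in Step 2 integrates to one because $\mathsf N_t\rho_{\mathcal I\cup\{t\}}=\rho_{\mathcal I}$. We show by induction that, given the seed and the simulated history, $Z$ has density $\rho_{\mathcal I}$.

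In Step 2, the new pair and the old value $z$ of $Z$ have joint conditional law

$$P_t(d\xi,d\zeta)\;\rho_{\mathcal I\cup\{t\}}(z-n_t(\xi,\zeta))\,dz.$$

So the pair has law $P_t$, and the new $Z$ is independent of it with density $\rho_{\mathcal I\cup\{t\}}$.

In Step 3, the real pairs in $\mathcal I'$ have not yet affected the seed, the simulated history or $Z$. They are therefore independent of all three. The deposit applies $\prod_{t\in\mathcal I'}\mathsf N_t$ to the conditional density and produces $\rho_{\mathcal I\setminus\mathcal I'}$. This completes the induction.

The simulated run is thus an exact run of π. Each rule is independent of the real impression to which it is applied, so the real and simulated runs collect the same expected value.

After the last auction, deposit all outstanding totals. The real consumption minus the simulated consumption then equals the final $Z$ minus the initial $Z$. Both have density ρ. The expected penalties therefore differ by at most $2\int\|z\|\rho\lesssim d\sqrt D$. ∎

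## 6 BIDDING PERFORMANCE GUARANTEES

### 6.1 Upper Bounds

**Theorem 6.1.** *Consider the model of Section 2.2: known independent bounded laws, post-click noise in one coordinate, a nondecreasing 1-Lipschitz penalty, and periods and reporting lags of at most τ impressions. With absolute constants:*

*(a) $\mathrm{OPT}-\mathrm{OPT}_3\lesssim d^{5/2}\sqrt\tau$.*

*(b) $\mathrm{OPT}-\mathrm{OPT}_2\lesssim d^{5/2}\sqrt\tau+\log(2T)$.*

*(c) If $\zeta\equiv0$, then $\mathrm{OPT}-\mathrm{OPT}_1\lesssim d^{5/2}\sqrt\tau$. In general, $\mathrm{OPT}-\mathrm{OPT}_1\lesssim d^{5/2}\sqrt T$.*

*Proof.* Apply Theorem 5.1 to an arbitrary policy, with a report at the end of each period and $D=\tau$. All simulated draws of a period can be made at its start, so the resulting policy chooses one profile per period. Hence $\mathrm{OPT}-\mathrm{OL}\lesssim d\sqrt\tau$.

Corollary 4.3 and Theorem 3.4 bound the three differences $\mathrm{OL}-\mathrm{OL}^\circ$, $\mathrm{OL}^\circ-\mathrm{FR}^\circ$ and $\mathrm{FR}^\circ-\mathrm{FR}$. When $\zeta\equiv0$, the first and last are zero.

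Now apply Theorem 5.1 to a policy for FR, with the actual reporting schedule and $D=2\tau$. The law of the rules is preserved, so the result still uses one formula per period. Hence $\mathrm{FR}-\mathrm{OPT}_m\lesssim d\sqrt\tau$. Adding the five bounds proves (a), (b) and the first part of (c).

For the second part, every policy has $\mathbb E|\sum_tx_t\zeta_t|\le\sqrt T$. Removing the noise therefore lowers OPT by at most $\sqrt T$, since a policy can simulate it. The first part, applied with a single period, gives a formula policy that needs no reports. Restoring the noise costs that policy at most $\sqrt T$. ∎

The proof also identifies a policy for (a) and (b). Solve the period-level Bellman recursion over $\lambda\in\Lambda$, and run its policy through Algorithm 1.

### 6.2 Lower Bounds

**Theorem 6.2.** *There is an absolute $c_0>0$ such that the following hold for $k=1$.*

*(a) For every $T$ divisible by 4, some i.i.d. market with Bernoulli conversions has $\mathrm{OPT}-\mathrm{OPT}_1\ge c_0\sqrt T-2$, even with $\tau=1$ and immediate reports.*

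*(b) For every τ divisible by 4 and every $T\ge\tau$, some market with $\zeta\equiv0$ and a period of length τ has $\mathrm{OPT}-\mathrm{OPT}_m\ge c_0\sqrt\tau-1$ for $m=1,2,3$.*

*Proof.* Let $X$ be a sum of $n$ martingale differences bounded by 1. Then $\mathbb EX^4\lesssim n^2$, and Hölder's inequality gives

$$\mathbb EX^2\gtrsim n\ \Longrightarrow\ \mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\gtrsim\sqrt n.\tag{15}$$

(a) Take CPA target 1, budget $B=T/4$ and $\Phi(s)=(s_0-B)^++s_1^+$. Every impression is clicked and is equally likely to be of either type below.

| Type | Price | Conversion probability | Value | $a$ | ζ |
|---|---|---|---|---|---|
| safe | 1 | 1 | 1/2 | (1, 0) | 0 |
| risky | 1/2 | 1/2 | 1/4 + 1/T | (1/2, 0) | ±1/2 |

Buying only safe impressions until the budget is spent earns at least $B/2-1/2$, by Chebyshev's inequality. Any policy collects value at most $S_0/2+1$, and $S_1$ is a centered martingale. So

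$$J\le B/2+1-\tfrac12\mathbb E|S_0-B|-\tfrac12\mathbb E|S_1|.$$

If $\mathbb ES_0\le B/2$, the claim follows. Otherwise, note that an order-1 formula can win a safe impression only if $\alpha<1/2+1/T$, and then it surely wins a risky one. So it wins at least as many risky as safe impressions in expectation, and hence at least $T/12$ risky ones. Then $\mathbb ES_1^2\ge T/48$, and (15) applies.

(b) Let all impressions outside one period of length τ contribute nothing. Inside it, each is clicked with probability 1/2 and then has $a=(1,0)$ and value 1/2. Take $B=\tau/4$ and $\Phi(s)=(s_0-B)^+$. Then $J=B/2-\frac12\mathbb E|S_0-B|$, and $\mathrm{OPT}\ge B/2-1/2$ as before.

Given λ, the spend $S_0$ is a sum of independent Bernoulli variables with means at most 1/2. Either $\mathbb ES_0\le B/2$, or $\operatorname{Var}S_0\ge B/4$. In the first case $\mathbb E|S_0-B|\ge B/2$. In the second, (15) gives $\mathbb E|S_0-B|\ge\frac12\mathbb E|S_0-\mathbb ES_0|\gtrsim\sqrt\tau$. ∎

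### 6.3 Constraint Maintenance

Platforms commonly treat CPA as a soft constraint but lock a campaign whose budget runs out [1].

**Corollary 6.3.** *Require $S_0\le B$ almost surely, and penalize the other coordinates by a nondecreasing 1-Lipschitz function Ψ. Suppose every impression's realized consumption $y$ satisfies $v+\sum_{j\ge1}y_j^-\le y_0$, and the platform locks the campaign as soon as less than 1 of budget remains. Then the bounds of Theorem 6.1 hold against the best budget-feasible online policy.*

*Proof.* Apply Theorem 6.1 with $\Phi=(s_0-B)^++\Psi$, whose optimum is at least the budget-feasible one. The lock removes impressions of total cost at most $(S_0-B)^++1$. By assumption, removing them lowers value minus Ψ by at most that cost. So the locked policy earns at least the penalized objective minus 1. ∎

With a positive reserve price per click, the condition on $y$ can be arranged by a change of units. The constants then depend on the reserve price.

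## 7 RELATED WORKS

**Optimization-based works:** The standard formula comes from linear programming duality [1–3]. In revenue management it is called bid-price control. Talluri and van Ryzin [4] showed that it is not optimal in general, but that it is asymptotically optimal with a square-root loss. Akan and Ata [5] obtained near-optimal bid prices in a continuous fluid model. Constant or polylogarithmic regret is known for finitely many types [6] and under density assumptions [7], while polynomial regret is unavoidable in general [8]. Wang and Wang [9] proved a constant gap to the dynamic program for smooth pricing problems. Theorem 6.1 uses the same kind of benchmark, needs no regularity of the laws, and allows random outcomes and late reports. Risk-adjusted bids have been proposed before, for uncertainty in click predictions and market prices [10].

**Learning-based works:** Pacing algorithms attain regret near √T under budget [11] and return-on-spend [12] constraints without knowing the market. Polylogarithmic regret from a single historical trace is possible under smoothness assumptions [13, 14]. These results address learning, which we do not. Our theorems show what a learner that outputs formula parameters, as in [3], can achieve at best. Running an undelayed algorithm as a black box is a known device for delayed feedback [15].

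**Control-based works:** For controlled diffusions, Krylov [16] bounded the loss from freezing controls for time $h$ by order $h^{1/6}$. Jakobsen, Picarelli and Reisinger [17] improved this to $h^{1/4}$, which corresponds to $(T\tau)^{1/4}$ in our units. They allow state-dependent dynamics, whereas ours are additive. The smoothing in (12) is Krylov's idea, and the Taylor replacement is Lindeberg's. Krylov [18] proved a rate $n^{-1/4}$ in a scalar controlled central limit theorem under weaker moment assumptions than ours. Theorem 4.2 corresponds to the rate $\log n/\sqrt n$, familiar from uncontrolled martingales with deterministic total variance [19]. Its frequency decomposition is the standard one of Littlewood and Paley.

The idea of keeping a hidden discrepancy in a fixed law comes from online vector balancing, especially Liu, Sah and Sawhney [20]. The set $\mathcal M$ is a form of Macbeath region, and its maximal-volume basis is a barycentric spanner [21].

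## 8 CONCLUSION

For known independent markets with a Lipschitz penalty and one random post-click quantity, a short bid formula driven by periodic, late billing totals nearly matches the optimal online policy. Pricing means alone can lose order √T. Adding a variance price leaves O(√τ + log T), and adding a third-moment price leaves the unavoidable order √τ.

We do not know whether the logarithm is necessary, and we have not optimized the dependence on $d$. The cases of several random post-click quantities and of laws learned from few auction logs remain open.
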